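# Exact rates and coverage of regression-adjusted approximate Bayesian computation with heterogeneous summary statistics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by simulation. Parameters are drawn from the prior, and a draw is retained when the summary statistics it produces fall within a tolerance $\epsilon_n$ of the observed ones (Tavaré et al., 1997; Pritchard et al., 1999). The retained draws are then commonly corrected by a linear regression on their summaries (Beaumont et al., 2002).

The large-sample theory of ABC was developed by Frazier et al. (2018) and Li and Fearnhead (2018b). For the regression step, Blum (2010) computes the bias and variance when the data are fixed. Li and Fearnhead (2018a) consider asymptotically normal summaries with a common rate $v_n$, and show that the adjusted posterior quantifies uncertainty correctly when $\epsilon_n=o(v_n^{-3/5})$. Frazier et al. (2020) show that the adjustment can be misleading in a misspecified model.

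Summaries with different rates are studied by Lawless et al. (2023) and, in an asymptotically normal setting, by Li et al. (2024). Lawless et al. call a statistic *fast* when its noise is much smaller than $\epsilon_n$, and *slow* when it is much larger. They find the limiting shape of the ABC posterior. They also observe that, once the fast statistics identify the parameter, further fast statistics change neither the form of that limit nor the order of the acceptance probability. For the regression step they analyse an oracle coefficient. It gives an error of order at most $\max(1/v_n,\epsilon_n^2)$, where $v_n$ is now the rate of the slowest fast statistic.

In this work we ask what least squares itself does with the surplus fast statistics when their rates differ. We find that it uses them to cancel successive derivatives of the quantity of interest, and that it pays for each cancellation with the noise of a less precise statistic. This leads to three results for the fitted regression, none of which requires asymptotic normality.

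1. The error has exact order $\min_{m\geq1}\max(\tau_{n,m},\epsilon_n^{m+1})$, where $\tau_{n,m}$ is the smallest noise level at which $m$ orders of derivatives can be cancelled. On a logarithmic scale, this is a staircase in $\epsilon_n$ made of plateaus and slopes.
2. Away from critical tolerances there are only two kinds of limit. On a plateau, credible intervals have their nominal frequentist coverage. On a slope, the limit is the image of the law found by Lawless et al. under a polynomial, which for a generic scalar model is a shifted Gegenbauer polynomial. Coverage then tends to zero or to one, except possibly at one credible level.
3. Whether or not the tolerance is critical, the adjusted posterior is calibrated if and only if a certain $R^2$ statistic, computed from the same ABC run, tends to zero.

In particular, in a well-specified model, lowering the tolerance can take the limiting coverage from 95% to zero. Adding a more precise statistic to the summary can do the same.

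Two ingredients have precedents outside ABC. Liu et al. (2023) show that linear regression on covariates lying on a curved manifold picks up higher derivatives of the response, and that noise regularises this effect. Describing the limit of a rescaled function space by its leading terms is an idea used by de Boor and Ron (1990) for polynomial interpolation.

Section 2 gives the setting and the assumptions. Section 3 contains the rate and the limit laws, and Section 4 treats coverage. Section 5 works out an example, and Section 6 is a discussion. Proofs are in the appendix.

## 2 Background

The data $y$ are drawn from $P_{\theta_0}$, in a model indexed by $\theta\in\Theta\subset\mathbb R^d$ with prior density $\pi$. A summary function $\eta$ takes values in $\mathbb R^k$. We write $S^0=\eta(y)$, and $S=\eta(z)$ for simulated data $z$.

The quantity of interest is a real function $\phi(\theta)$, such as a coordinate of $\theta$ or its logarithm. Least squares treats a vector of interest one coordinate at a time. We study the following algorithm, in which $N_n\to\infty$ arbitrarily slowly.

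**Algorithm 1** (Accept/reject ABC with linear adjustment).

1. Draw $\theta\sim\pi$ and $z\sim P_\theta$, and accept $(\theta,S)$ if $\|S-S^0\|\le\epsilon_n$. Repeat until $N_n$ pairs $(\theta_i,S_i)$ have been accepted.
2. Let $(\hat\beta_0,\hat\beta)$ minimise $\sum_i\{\phi(\theta_i)-\beta_0-\beta^T(S_i-S^0)\}^2$.
3. Return $\phi_i^*=\phi(\theta_i)-\hat\beta^T(S_i-S^0)$ for $i\le N_n$.

The norm is Euclidean. If the acceptance probability is zero, the output is defined arbitrarily. Under our assumptions this has probability tending to zero.

We use the notation of Lawless et al. (2023). There are a function $b:\Theta\to\mathbb R^k$ and rates $0<v_{n1}\le\dots\le v_{nk}$. With $D_n=\operatorname{diag}(v_{nj})$, set
$$Z_n=D_n\{S-b(\theta)\},\qquad Z_n^0=D_n\{S^0-b(\theta_0)\}.$$
The tolerance tends to zero, and for some $0\le k_0<k$,
$$v_{nj}\epsilon_n\to0\quad(j\le k_0),\qquad v_{nj}\epsilon_n\to\infty\quad(j>k_0).$$
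Subscripts $(1)$ and $(2)$ denote the $k_0$ slow and the $q=k-k_0$ fast coordinates, and $D_{n,1},D_{n,2}$ are the corresponding blocks of $D_n$. Vectors in $\mathbb R^q$ are indexed by $k_0+1,\dots,k$. We write $a_n\ll a_n'$ for $a_n/a_n'\to0$.

**Assumption 1.** The set $\Theta$ is bounded and $\theta_0$ is an interior point. The prior density is bounded, and is continuous and positive at $\theta_0$. The functions $\phi$ and $b_{(2)}$ are bounded on $\Theta$ and infinitely differentiable near $\theta_0$, with $\nabla\phi(\theta_0)\ne0$. The function $b_{(1)}$ is Lipschitz near $\theta_0$. There is an integer $L$ such that $v_{nk}\epsilon_n^{L+1}\to0$.

**Assumption 2.** There is $c>0$ such that $\|b_{(2)}(\theta)-b_{(2)}(\theta_0)\|\ge c\|\theta-\theta_0\|$ on $\Theta$. In particular, $J=\nabla b_{(2)}(\theta_0)$ has rank $d$.

**Assumption 3.** Under $P_\theta$, the vector $Z_{n,(1)}$ has a density $g_{n,\theta}$, and $Z_{n,(2)}$ has conditional law $Q_{n,\theta,x}$ given $Z_{n,(1)}=x$. There are an open set $\mathcal X\subset\mathbb R^{k_0}$, a positive probability density $\gamma$ on $\mathcal X$, and a kernel $(Q_x)$ of absolutely continuous laws on $\mathbb R^q$ such that
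$$g_{n,\theta_n}(x_n)\to\gamma(x)\qquad\text{and}\qquad Q_{n,\theta_n,x_n}\to Q_x\ \text{weakly}$$
whenever $\theta_n\to\theta_0$ and $x_n\to x\in\mathcal X$.

**Assumption 4.** For every $\kappa>0$,
$$\limsup_n\ \sup_{\theta\in\Theta,\ x\in\mathbb R^{k_0}}\ g_{n,\theta}(x)\int(1+\|\xi\|)^\kappa\,Q_{n,\theta,x}(d\xi)<\infty .$$

When $k_0=0$, the set $\mathcal X$ is a single point and $g_{n,\theta}=\gamma=1$. By Assumptions 3 and 4, the covariance matrix $\Sigma_x$ of $Q_x$ is finite and positive definite.

**Remark 1.** We ask for more smoothness and more moments than Lawless et al. (2023), for a bounded parameter set, and for a limit law of the fast statistics. Smoothness and a limit law are natural here, since higher derivatives of $b_{(2)}$ and the fast noise both appear in the answer. The limit law need not be normal or centred, the fast and slow statistics may be dependent, and the slow statistics need not converge.

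The limits below are expressed through the following variables. Let $X$ have density $\gamma$. Given $X$, let $\xi^0$ and $\xi$ be independent with law $Q_X$. They represent the fast noise of the observed data and of an accepted simulation. Independently of these, let $(U,W)$ be uniform on the ellipsoid
$$\mathcal E=\{(u,w)\in\mathbb R^d\times\mathbb R^{k_0}:\|Ju\|^2+\|w\|^2\le1\}.$$
The density of $U$ is proportional to $(1-\|Ju\|^2)^{k_0/2}$ on $\{\|Ju\|\le1\}$. This is the limit law of $(\theta-\theta_0)/\epsilon_n$ in Theorem 3.2 of Lawless et al. (2023).

**Example 1.** Let $z_1,\dots,z_{n+k_1}$ be independent and uniform on $(0,\theta)$. Take a uniform prior on $[1,2]$, a true value $\theta_0\in(1,2)$, and $\phi(\theta)=\log\theta$. Let
$$\eta(z)=\Big(z_{n+1},\dots,z_{n+k_1},\ \frac1n\sum_{i\le n}z_i^2,\ \max_{i\le n}z_i\Big).$$
Then $b(\theta)=(0,\dots,0,\theta^2/3,\theta)$ and the rates are $1,\dots,1,\sqrt n,n$. Take $\epsilon_n=n^{-\alpha}$ with $0<\alpha<1$ and $\alpha\neq1/2$. The second moment is fast if $\alpha<1/2$ and slow otherwise. Assumptions 1 and 2 are immediate.

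The first $k_1$ statistics have density $\theta^{-k_1}$ on $(0,\theta)^{k_1}$ and are independent of the others. It therefore suffices to check Assumptions 3 and 4 for the last two coordinates of $Z_n$, and by scaling we may take $\theta=1$. Conditioning on the maximum shows that their joint density is
$$\psi_n(s,t)=M^{n-3}\,h_n\Big(\frac{s-\sqrt n(M^2-1)/3}{M^2}\Big),\qquad M=1+\frac tn,\quad -n<t<0 .$$
Here $h_n$ is the density of $\sqrt n\{n^{-1}(1+\sum_{i<n}V_i^2)-1/3\}$, with $V_i$ independent and uniform on $(0,1)$.

Gnedenko's local limit theorem says that the densities of standardised sums of independent copies of a finite-variance variable converge uniformly to the normal density, provided one of them is bounded (Petrov, 1975, Chapter VII). The density of $V_1^2+V_2^2$ is bounded, so $h_n$ converges uniformly to the $\mathcal N(0,4/45)$ density $h$. Hence $\psi_n(s_n,t)\to h(s)e^t$ whenever $s_n\to s$ and $t<0$, and $\psi_n(s,t)\le Ce^{t/2}$ for large $n$.

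If the second moment is slow, these two facts give Assumptions 3 and 4 by dominated convergence. If it is fast, Scheffé's lemma gives Assumption 3. Assumption 4 then follows from Hoeffding's inequality and from $(1+t/n)^n\le e^t$.

## 3 Main theorems

For $\beta\in\mathbb R^q$ put $f_\beta=\phi-\beta^Tb_{(2)}$. For $m\ge1$, let
$$\mathcal B_m=\{\beta\in\mathbb R^q:\text{ all derivatives of }f_\beta\text{ of orders }1,\dots,m\text{ vanish at }\theta_0\}.$$
If $\mathcal B_m$ is not empty, let $j_m$ be the largest $j$ such that $\mathcal B_m$ contains a vector supported on $\{j,\dots,k\}$, and set $\tau_{n,m}=1/v_{n,j_m}$. Otherwise set $\tau_{n,m}=\infty$. Thus $\tau_{n,m}$ is the noise level of the least precise statistic needed to match $\phi$ to order $m$. It is nondecreasing in $m$, and $\tau_{n,1}$ is finite because $J$ has rank $d$. Define
$$\rho_n=\min_{m\ge1}\ \max(\tau_{n,m},\epsilon_n^{m+1}).\tag{1}$$
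For large $n$, the minimum is attained at $m_n=\max\{m:\tau_{n,m}\le\epsilon_n^m\}$; see Lemma 7.2.

Our first result says that (1) is the exact rate of Algorithm 1. Let $\mathrm{sd}_n$ be the empirical standard deviation of the $\phi_i^*$, and let $\mathrm{risk}_n^2=N_n^{-1}\sum_i\{\phi_i^*-\phi(\theta_0)\}^2$.

**Theorem 3.1.** *Under Assumptions 1–4, the ratios $\mathrm{sd}_n/\rho_n$ and $\mathrm{risk}_n/\rho_n$, and their reciprocals, are bounded in probability.*

Taking $m=1$ in (1) gives $\rho_n\le\max(1/v_{n,k_0+1},\epsilon_n^2)$. The right side is the oracle bound in Theorem 4.1 of Lawless et al. (2023). The fitted regression therefore always meets that bound, and Section 5 shows that it can improve each of its two terms by a power of $n$. No other coefficient in step 3 gives a better rate, since least squares minimises the spread of the output.

Surplus fast statistics thus matter after adjustment. Let $K=\binom{d+m}{d}-1\le q$, and suppose that the limits $b_j$ of the $K$ fastest statistics have linearly independent vectors of derivatives of orders $1,\dots,m$ at $\theta_0$. Then, for every $\phi$,
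$$\rho_n\le\max(1/v_{n,k+1-K},\epsilon_n^{m+1}).$$

We next describe the shape of the output. Let $\hat\Pi_n$ be the empirical law of $T_i=\{\phi_i^*-\phi(\theta_0)\}/\rho_n$. We say that *the adjusted posterior has limit $T$* if $(Z_n^0,\hat\Pi_n)$ converges in distribution to
$$\big((X,\xi^0),\ \mathcal L(T\mid X,\xi^0)\big),$$
where laws on $\mathbb R$ carry the quadratic Wasserstein distance. The following assumption excludes the critical tolerances.

**Assumption 5.** For every $j>k_0$ and every integer $r\ge1$, the sequence $v_{nj}\epsilon_n^r$ tends to $0$ or to $\infty$. For $k_0<j<k$, either $v_{nj}=v_{n,j+1}$ for all $n$, or $v_{nj}\ll v_{n,j+1}$.

When the rates are powers of $n$ and $\epsilon_n=n^{-\alpha}$, this removes a discrete set of values of $\alpha>0$.

**Theorem 3.2.** *Under Assumptions 1–5, the index $m_n$ is eventually equal to a constant $m$, and exactly one of the following holds.*

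*(Plateau) We have $\epsilon_n^{m+1}\ll\tau_{n,m}\ll\epsilon_n^m$, so that $\rho_n=\tau_{n,m}$. There is an affine subspace $\Lambda\subset\mathbb R^q$, not containing $0$, such that the adjusted posterior has limit*
$$T=\lambda_X^T(\xi^0-\xi),\qquad\lambda_x=\arg\min_{\lambda\in\Lambda}\lambda^T\Sigma_x\lambda .$$

*(Slope) We have $\tau_{n,m}\ll\epsilon_n^{m+1}\ll\tau_{n,m+1}$, so that $\rho_n=\epsilon_n^{m+1}$. The adjusted posterior has limit*
$$T=p(U),$$
*where $p$ is a nonzero deterministic polynomial with $p(0)=0$ and $p(-u)=(-1)^{m+1}p(u)$.*

The proof constructs $\Lambda$ and $p$ from the Taylor coefficients of $\phi$ and $b_{(2)}$. No genericity condition is placed on these coefficients. On a slope, the limit does not depend on the observed data.

For a scalar parameter, the limits have closed forms. Write $[r]=k+1-r$ for the index of the $r$th fastest statistic. For $1\le r\le q$, let $\mathcal W_r$ be the Wronskian at $\theta_0$ of $b_{[1]}',\dots,b_{[r]}'$. Let $\tilde{\mathcal W}_r$ be that of $b_{[1]}',\dots,b_{[r]}',\phi'$.

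**Assumption 6.** We have $d=1$ and $v_{nj}\ll v_{n,j+1}$ for $k_0<j<k$. The numbers $\mathcal W_r$ and $\tilde{\mathcal W}_r$ are nonzero for $1\le r\le q$.

**Remark 2.** The Wronskian of linearly independent analytic functions is not identically zero. Suppose that $1,\phi,b_{k_0+1},\dots,b_k$ are linearly independent and analytic on an open interval containing the closure of $\Theta$. Then the Wronskian condition holds for all but finitely many $\theta_0$.

Since $\mathcal W_m\neq0$, there is a unique $\beta^{(m)}\in\mathcal B_m$ supported on the $m$ fastest statistics. Put
$$a_m=\beta^{(m)}_{[m]},\qquad c_{m+1}=\frac{\tilde{\mathcal W}_m}{(m+1)!\,\mathcal W_m}.$$
Let $G_r$ be the monic orthogonal polynomial of degree $r$ for the weight $(1-s^2)^{k_0/2}$ on $[-1,1]$. This is the monic Gegenbauer polynomial of index $(k_0+1)/2$. For instance,
$$G_2(s)=s^2-\frac1{k_0+3},\qquad G_3(s)=s^3-\frac{3s}{k_0+5}.$$

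**Theorem 3.3.** *Under Assumptions 1–4 and 6, we have $\tau_{n,m}=1/v_{n,[m]}$ for $m\le q$, and $\tau_{n,m}=\infty$ for $m>q$. Fix $1\le m\le q$.*

*(Plateau) If $\epsilon_n^{m+1}\ll\tau_{n,m}\ll\epsilon_n^m$, the adjusted posterior has limit $\lambda_{m,X}^T(\xi^0-\xi)$. Here $\lambda_{m,x}$ minimises $\lambda^T\Sigma_x\lambda$ subject to $\lambda_{[m]}=a_m$ and $\lambda_j=0$ for $j>[m]$.*

*(Slope) If $\tau_{n,m}\ll\epsilon_n^{m+1}\ll\tau_{n,m+1}$, the adjusted posterior has limit $p_m(U)$, where*
$$p_m(u)=\frac{c_{m+1}}{\|J\|^{m+1}}\big\{G_{m+1}(\|J\|u)-G_{m+1}(0)\big\}.\tag{2}$$

On plateau $m$, the statistics play four different roles:

- The $m-1$ fastest cancel derivatives and contribute no noise to the limit.
- The $m$th fastest cancels one more derivative and sets the rate.
- The remaining fast statistics act as linear control variates for its noise.
- The slow statistics are conditioned upon.

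## 4 Coverage of credible intervals

Let $H_n$ be the proportion of the $\phi_i^*$ that are at most $\phi(\theta_0)$. We call the adjusted posterior *calibrated* if $(Z^0_{n,(1)},H_n)$ converges in distribution to $(X,H)$, where $H$ is uniform on $(0,1)$ and independent of $X$. Intervals between posterior quantiles then have their nominal limiting coverage, also conditionally on the slow statistics.

Calibration can be characterised through a single run of Algorithm 1. Regress the adjusted draws $\phi_i^*$ on all polynomials of degree at most $L$ in the unadjusted draws $\theta_i$, and let $R_n^2$ be the coefficient of determination. Any $L$ satisfying Assumption 1 may be used. Beyond that choice, the computation requires no knowledge of $b$, of the rates, or of which statistics are fast.

**Theorem 4.1.** *Under Assumptions 1–4, the adjusted posterior is calibrated if and only if $R_n^2\to0$ in probability.*

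The coverage diagnostics of Prangle et al. (2014) repeat the analysis on many simulated data sets. The criterion above uses only the accepted draws, although it is purely asymptotic.

For $0<\delta<1/2$, let $I_n(\delta)$ be the interval between the empirical $\delta$ and $1-\delta$ quantiles of the $\phi_i^*$.

**Corollary 4.2.** *Suppose that Assumptions 1–4 hold.*

*(a) On the plateaus of Theorems 3.2 and 3.3, the adjusted posterior is calibrated.*

*(b) On a slope of either theorem, with limit $p(U)$, put $h=\mathbb P\{p(U)\le0\}$. The probability that $I_n(\delta)$ contains $\phi(\theta_0)$ tends to one if $\delta<h<1-\delta$, and to zero if $h\notin[\delta,1-\delta]$. If $m$ is even, it tends to one for every $\delta$.*

*(c) Under Assumption 6, the coverage on the slope $m=1$ tends to zero for every $\delta$. Moreover, the adjusted posterior is calibrated if and only if*
$$\epsilon_n^{m_n+1}\ll\tau_{n,m_n}\ll\epsilon_n^{m_n}.$$

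A slope between two plateaus requires $\tau_{n,m}\ll\tau_{n,m+1}<\infty$. It can therefore occur only when the fast statistics have different rates.

## 5 The uniform example

We return to Example 1. The results of this section are derived from the theorems; no simulations are reported.

For $\alpha<1/2$, the fast statistics have $b_{[1]}(\theta)=\theta$ and $b_{[2]}(\theta)=\theta^2/3$. Assumption 6 holds, with
$$a_1=\frac1{\theta_0},\qquad a_2=-\frac3{2\theta_0^2},\qquad c_2=-\frac1{2\theta_0^2},\qquad c_3=\frac1{3\theta_0^3},\qquad\|J\|^2=1+\frac{4\theta_0^2}9 .$$
For $\alpha>1/2$, only the maximum is fast. In the table, $V^0,V$ are independent $\mathcal N(0,1/5)$ variables and $E^0,E$ are independent standard exponential variables. The superscript $0$ marks the variable determined by the data. The oracle bound is $\max(1/v_{n,k_0+1},\epsilon_n^2)$.

| $\epsilon_n=n^{-\alpha}$ | Oracle bound | Exact rate $\rho_n$ | Limit $T$ | Limiting coverage of the 95% interval |
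|---|---|---|---|---|
| $0<\alpha<1/6$ | $n^{-2\alpha}$ | $n^{-3\alpha}$ | the cubic $p_2(U)$ | $1$ |
| $1/6<\alpha<1/4$ | $n^{-2\alpha}$ | $n^{-1/2}$ | $V^0-V$ | $0.95$ |
| $1/4<\alpha<1/2$ | $n^{-1/2}$ | $n^{-2\alpha}$ | $-U^2/(2\theta_0^2)$ | $0$ |
| $1/2<\alpha<1$ | $n^{-1}$ | $n^{-1}$ | $E-E^0$ | $0.95$ |

Moving from the second row to the third costs more simulations and reduces the error by a power of $n$. It also takes the coverage to zero, because all but a vanishing fraction of the adjusted draws fall below $\log\theta_0$.

Now keep $1/4<\alpha<1/2$ and remove the maximum from the summary. The assumptions still hold, with $q=1$ and $\epsilon_n^2\ll\tau_{n,1}=n^{-1/2}\ll\epsilon_n$. The adjusted posterior is then calibrated. Restoring the maximum, which is a sufficient statistic when $k_1=0$, takes the limiting coverage from $0.95$ to $0$.

## 6 Discussion

We have determined the rate and the limit laws of regression-adjusted ABC when the summaries converge at different rates. Surplus fast statistics leave the order of the acceptance probability unchanged, but they can improve the adjusted posterior by a power of $n$.

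Two points follow for the choice of tolerance. First, a range of tolerances over which the posterior spread is flat need not be the last such range. Second, a smaller tolerance can give a more accurate estimate together with less reliable intervals. Theorem 4.1 gives a way to detect this from the output.

The results have several limitations. They concern unweighted least squares, the indicator kernel and a fixed number of summaries. They require the fast statistics to identify $\theta$, and they exclude statistics whose noise is of exactly the order of $\epsilon_n$. Finally, the regimes can separate slowly: the two ends of the root-$n$ plateau in Section 5 differ by a factor of order $n^{1/12}$. We have not studied how visible the plateaus are at moderate sample sizes, or how small $R_n^2$ should be in practice.

## 7 Appendix

### 7.1 Statements of lemmas

Throughout, $n$ is large and $C$ is a constant that may change from line to line. For an accepted pair, write
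$$U_i=\frac{\theta_i-\theta_0}{\epsilon_n},\qquad W_i=\frac{S_{i,(1)}-S^0_{(1)}}{\epsilon_n},\qquad\xi_i=D_{n,2}\{S_{i,(2)}-b_{(2)}(\theta_i)\}.$$
The first lemma extends the shape theorem of Lawless et al. (2023) to the joint law of these three variables, with convergence of moments.

**Lemma 7.1.** *Suppose that Assumptions 1–4 hold.*

*(a) The vector $Z_n^0$ converges in distribution to $(X,\xi^0)$.*

*(b) Run Algorithm 1 with deterministic values of $Z_n^0$ converging to a point of $\mathcal X\times\mathbb R^q$ whose first component is $x$. For every continuous $F$ of polynomial growth,*
$$\frac1{N_n}\sum_iF(U_i,W_i,\xi_i)\to\mathbb E\{F(U,W,\xi)\mid X=x\}\quad\text{in probability.}$$

For a smooth function $g$, let $\mathcal T_mg$ be the Taylor polynomial of degree $m$ at zero of $u\mapsto g(\theta_0+u)-g(\theta_0)$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $L$ that vanish at zero. Equip $\mathcal K=\mathcal P\times\mathbb R^q$ with the Euclidean norm $|\cdot|$ of the coefficients. Define
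$$A_n(\beta)=\big((\mathcal T_Lf_\beta)(\epsilon_n\,\cdot),\ D_{n,2}^{-1}\beta\big),\qquad\mathcal A_n=\rho_n^{-1}A_n(\mathbb R^q).$$
The two components of $A_n(\beta)$ are the uncorrected trend and the noise weights produced by the coefficient $\beta$. The map $A_n$ is affine and injective, so $\mathcal A_n$ is a $q$-dimensional affine subspace of $\mathcal K$. It does not depend on the data.

**Lemma 7.2.** *Under Assumptions 1 and 2, for large $n$ we have $1\le m_n\le L$ and*
$$\rho_n=\max(\tau_{n,m_n},\epsilon_n^{m_n+1})\ge1/v_{nk}.$$
*The distance from $0$ to $\mathcal A_n$ is bounded, and is bounded away from zero.*

We write $\mathcal A_n\to\mathcal A$ if a point of $\mathcal A_n$ and a basis of its direction space can be chosen to converge to a point of $\mathcal A$ and a basis of its direction space. A subsequence along which this holds is called *regular*. By Lemma 7.2 and the compactness of the set of orthonormal systems, every subsequence has a regular further subsequence, and its limit $\mathcal A$ does not contain $0$.

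For $x\in\mathcal X$, the formula
$$\|(p,\lambda)\|_x^2=\operatorname{Var}p(U)+\lambda^T\Sigma_x\lambda$$
defines a Euclidean norm on $\mathcal K$, because $U$ has a density and $p(0)=0$. Let $H_n^-$ be the proportion of the $\phi_i^*$ that are strictly smaller than $\phi(\theta_0)$.

**Lemma 7.3.** *Suppose that Assumptions 1–4 hold, and consider a regular subsequence with limit $\mathcal A$. Let $(p_x,\lambda_x)$ minimise $\|\cdot\|_x$ on $\mathcal A$. Along this subsequence, the adjusted posterior has limit*
$$T=p_X(U)+\lambda_X^T(\xi^0-\xi),$$
*and the conditional law of $T$ has no atoms. Jointly with this convergence,*
$$H_n,\ H_n^-\to\mathbb P(T\le0\mid X,\xi^0),\qquad R_n^2\to\frac{\|(p_X,0)\|_X^2}{\|(p_X,\lambda_X)\|_X^2}.$$

### 7.2 Proof of Theorem 3.1

Along a regular subsequence, Lemma 7.3 shows that $\mathrm{sd}_n/\rho_n$ and $\mathrm{risk}_n/\rho_n$ converge in distribution to
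$$\|(p_X,\lambda_X)\|_X\qquad\text{and}\qquad\mathbb E(T^2\mid X,\xi^0)^{1/2}.$$
Both limits are almost surely finite. The first is positive because $0\notin\mathcal A$, and the second is at least as large as the first. So the two ratios and their reciprocals are tight along every regular subsequence. Every subsequence has a regular further subsequence, which gives tightness of the whole sequences. ∎

### 7.3 Proof of Theorem 3.2

By Assumption 5, each ratio $\tau_{n,m}/\epsilon_n^r$ tends to $0$ or $\infty$. Together with Lemma 7.2, this shows that $m_n$ is eventually constant and that exactly one of the two orderings holds.

List the distinct sequences among $\epsilon_n^r$, for $r\le L$, and $1/v_{nj}$, for $j>k_0$, as $\nu_{n,1}\gg\nu_{n,2}\gg\cdots$. Decompose $\mathcal K=\bigoplus_l\mathcal K_l$ accordingly. Each block consists either of the homogeneous polynomials of one degree, or of the noise coordinates with one rate. Let $\Delta_n$ act on $\mathcal K_l$ as multiplication by $\nu_{n,l}$. Then
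$$A_n(\mathbb R^q)=\Delta_n\mathcal C,\qquad\text{where }\ \mathcal C=\{(\mathcal T_Lf_\beta,\beta):\beta\in\mathbb R^q\}.$$
The affine space $\mathcal C$ is fixed, and it does not contain $0$ because $\mathcal T_L\phi\neq0$. Let $\mathcal V$ be its direction space.

For nonzero $h\in\mathcal K$, call the first index $l$ at which $h$ has a nonzero component its *order*, and denote that component by $\operatorname{in}(h)$. Then
$$\nu_{n,l}^{-1}\Delta_nh\to\operatorname{in}(h).\tag{3}$$

Let $\mathcal V_l$ consist of the elements of $\mathcal V$ whose components of index less than $l$ vanish. Let $\mathcal V_l^0$ be its projection on $\mathcal K_l$, and set $\mathcal V^0=\bigoplus_l\mathcal V_l^0$. Since $\dim\mathcal V_l^0=\dim\mathcal V_l-\dim\mathcal V_{l+1}$, the space $\mathcal V^0$ has dimension $q$. Lifting a basis of each $\mathcal V_l^0$ to $\mathcal V_l$ gives a basis of $\mathcal V$ whose leading components form a basis of $\mathcal V^0$.

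Choose $h_0\in\mathcal C$ of the largest possible order, say $l$. Then $\operatorname{in}(h_0)\notin\mathcal V^0$, since otherwise subtracting an element of $\mathcal V_l$ from $h_0$ would increase its order. Applying (3) to $h_0$ and to the basis just constructed gives
$$\nu_{n,l}^{-1}A_n(\mathbb R^q)\to\operatorname{in}(h_0)+\mathcal V^0 .$$
The limit does not contain $0$, so the distance from $0$ to $A_n(\mathbb R^q)$ has exact order $\nu_{n,l}$. By Lemma 7.2 it also has exact order $\rho_n$. Now $\rho_n$ eventually coincides with one of the listed sequences, so $\rho_n=\nu_{n,l}$ for large $n$. The whole sequence is therefore regular, with limit $\mathcal A=\operatorname{in}(h_0)+\mathcal V^0$.

No block mixes polynomials with noise coordinates. Hence $\mathcal V^0=\mathcal P^0\times\mathcal N^0$, where $\mathcal P^0$ is spanned by homogeneous polynomials and $\mathcal N^0\subset\mathbb R^q$.

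On a plateau, $\mathcal K_l$ is a noise block. Then $\mathcal A=\mathcal P^0\times\Lambda$, where $\Lambda$ is a translate of $\mathcal N^0$ that does not contain $0$. The minimiser of $\|\cdot\|_x$ is $(0,\lambda_x)$, with $\lambda_x$ as in the theorem.

On a slope, $\operatorname{in}(h_0)$ is a homogeneous polynomial $p_0\notin\mathcal P^0$ of degree $m+1$, and $\mathcal A=(p_0+\mathcal P^0)\times\mathcal N^0$. The minimiser is $(p,0)$, where $p\neq0$ minimises $\operatorname{Var}p(U)$ on $p_0+\mathcal P^0$. This does not involve $x$. The map $p(u)\mapsto(-1)^{m+1}p(-u)$ preserves $p_0+\mathcal P^0$. It also preserves the variance, since $U$ is symmetric. It therefore fixes the unique minimiser.

In both cases, Lemma 7.3 completes the proof. ∎

### 7.4 Proof of Theorem 3.3

Set $\beta^{(0)}=0$ and $c_1=\phi'(\theta_0)$. In the determinant $\tilde{\mathcal W}_m$, column operations allow us to replace $\phi$ by $f_{\beta^{(m)}}$. The last column then vanishes except for its final entry, so $\tilde{\mathcal W}_m=f_{\beta^{(m)}}^{(m+1)}(\theta_0)\,\mathcal W_m$. Thus, for $0\le m\le q$,
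$$f_{\beta^{(m)}}(\theta_0+u)-f_{\beta^{(m)}}(\theta_0)=c_{m+1}u^{m+1}+O(u^{m+2}),\qquad c_{m+1}\neq0.\tag{4}$$
A vector of $\mathcal B_{m+1}$ supported on the $m$ fastest statistics would equal $\beta^{(m)}$ by uniqueness, which (4) rules out. This proves the formula for $\tau_{n,m}$, and it shows that every $a_m$ is nonzero.

The vectors $\beta^{(r)}-\beta^{(r-1)}$, for $1\le r\le q$, therefore form a triangular basis of $\mathbb R^q$. For $\beta=\sum_rt_r(\beta^{(r)}-\beta^{(r-1)})$ we have
$$f_\beta=f_{\beta^{(q)}}+\sum_{r=1}^q(1-t_r)\big(f_{\beta^{(r-1)}}-f_{\beta^{(r)}}\big).$$
We may enlarge $L$ so that $L\ge q+1$. By (4) and the separation of the rates,
$$A_n(\beta)=\epsilon_n^{q+1}\mathbf u_{n,q+1}+\sum_{r=1}^q\big\{(1-t_r)\,\epsilon_n^r\,\mathbf u_{n,r}+t_r\,\tau_{n,r}\,\mathbf e_{n,r}\big\}.\tag{5}$$
Here the vectors $\mathbf u_{n,r}$ and $\mathbf e_{n,r}$ do not depend on $\beta$, and
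$$\mathbf u_{n,r}\to\mathbf u_r=(c_ru^r,0),\qquad\mathbf e_{n,r}\to\mathbf e_r=(0,a_re_{[r]}),$$
where $e_j$ is the $j$th coordinate vector.

Suppose that $\tau_{n,m}\ll\epsilon_n^m$ and $\epsilon_n^{m+1}\ll\tau_{n,m+1}$, so that $m_n=m$ eventually. Suppose also that $\epsilon_n^{m+1}/\rho_n\to\omega$ and $\tau_{n,m}/\rho_n\to\omega'$. The ratio $\tau_{n,r}/\epsilon_n^r$ increases with $r$. After rescaling, the direction attached to $t_r$ in (5) therefore tends to $\mathbf u_r$ for $r\le m$, and to $\mathbf e_r$ for $r>m$. Taking $t_r=1$ for $r\le m$ and $t_r=0$ otherwise gives
$$\rho_n^{-1}A_n(\beta^{(m)})\to\omega\mathbf u_{m+1}+\omega'\mathbf e_m .$$
Hence
$$\mathcal A_n\to\omega\mathbf u_{m+1}+\omega'\mathbf e_m+\operatorname{span}(\mathbf u_1,\dots,\mathbf u_m,\mathbf e_{m+1},\dots,\mathbf e_q).\tag{6}$$

On this space, the polynomial and noise parts of $\|\cdot\|_x^2$ can be minimised separately. The variable $\|J\|U$ has density proportional to $(1-s^2)^{k_0/2}$ on $[-1,1]$. Among monic polynomials of degree $m+1$ in this variable, the variance is minimised by $G_{m+1}$, uniquely up to an additive constant. The minimiser on (6) is thus
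$$(p_x,\lambda_x)=(\omega\,p_m,\ \omega'\lambda_{m,x}).\tag{7}$$
On the plateau $(\omega,\omega')=(0,1)$, and on the slope $(\omega,\omega')=(1,0)$. Lemma 7.3 gives the result. ∎

### 7.5 Proof of Theorem 4.1

Each of the two properties holds if and only if it holds along every regular subsequence. Fix such a subsequence. By Lemma 7.3, $R_n^2\to0$ in probability if and only if $p_X=0$ almost surely. We show that calibration is equivalent to the same condition.

Let $F_x$ be the distribution function of $p_x(U)-\lambda_x^T\xi$ given $X=x$. It is continuous. By Lemma 7.3, $(Z^0_{n,(1)},H_n)$ converges in distribution to $(X,F_X(Y))$, where $Y=-\lambda_X^T\xi^0$. So calibration means that $F_x(Y)$ is uniform given $X=x$, for almost every $x$.

For a continuous distribution function $F$, the variable $F(Y)$ is uniform if and only if $Y$ has distribution function $F$. One direction is standard. For the other, uniformity gives
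$$\mathbb P(Y\le t)\le\mathbb P\{F(Y)\le F(t)\}=F(t),\qquad\mathbb P(Y>t)\le\mathbb P\{F(Y)\ge F(t)\}=1-F(t),$$
and so both inequalities are equalities.

Calibration therefore means that, given $X=x$, the variables $-\lambda_x^T\xi^0$ and $p_x(U)-\lambda_x^T\xi$ have the same law, for almost every $x$. They do if $p_x=0$. Conversely, their variances differ by $\operatorname{Var}p_x(U)$, so equality of the laws forces $p_x=0$. ∎

### 7.6 Proof of Corollary 4.2

(a) On a plateau $p_x=0$ for every $x$, so Section 7.5 gives calibration.

(b) On a slope, $H_n$ and $H_n^-$ converge in probability to $h$. With the usual left-continuous quantile function, $\phi(\theta_0)\in I_n(\delta)$ if and only if $H_n\ge\delta$ and $H_n^-<1-\delta$. This gives the two limits. If $m$ is even, then $p$ is odd. The variable $p(U)$ is then symmetric and has no atoms, so $h=1/2$.

(c) By (2), $p_1(u)=c_2u^2$. Hence $h\in\{0,1\}$ on the slope $m=1$, and the coverage tends to zero.

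For the equivalence, pass to a subsequence along which $m_n=m$ is constant and all the ratios $\tau_{n,r}/\epsilon_n^r$, together with $\tau_{n,m}/\epsilon_n^{m+1}$, converge in $[0,\infty]$. It is enough to prove the equivalence along every such subsequence. There are two cases.

Suppose first that every $\tau_{n,r}/\epsilon_n^r$ tends to $0$ or $\infty$. Then (7) applies. By Section 7.5, calibration holds if and only if $\omega=0$, that is, if and only if $\epsilon_n^{m+1}\ll\tau_{n,m}$. Since $\tau_{n,m}\ll\epsilon_n^m$ in this case, this is the stated condition.

Suppose instead that $\tau_{n,r}/\epsilon_n^r$ has a finite positive limit for some $r$. Then $2\le r\le q$, and $\tau_{n,s}/\epsilon_n^s$ tends to $0$ for $s<r$ and to $\infty$ for $s>r$. The stated condition fails, because it would force each of these ratios, including the $r$th, to tend to $0$ or $\infty$. We show that calibration fails too.

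By (1), $\rho_n=\min(\epsilon_n^r,\tau_{n,r})$ for large $n$. So $\epsilon_n^r/\rho_n\to\omega$ and $\tau_{n,r}/\rho_n\to\omega'$, with both limits finite and positive. By (5), $\mathcal A_n$ converges to
$$\{(1-t)\omega\mathbf u_r+t\omega'\mathbf e_r:t\in\mathbb R\}+\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{r-1},\mathbf e_{r+1},\dots,\mathbf e_q).$$
For fixed $t$, the minimum of $\|\cdot\|_x^2$ on this space is
$$(1-t)^2\omega^2\operatorname{Var}p_{r-1}(U)+t^2\omega'^2\lambda_{r,x}^T\Sigma_x\lambda_{r,x}.$$
Both coefficients are positive, so the minimising $t$ lies in $(0,1)$. Thus $p_x=(1-t)\omega p_{r-1}\neq0$ for every $x$, and calibration fails. ∎

### 7.7 Proof of Lemma 7.1

(a) By Assumption 3 and Scheffé's lemma, $g_{n,\theta_0}$ converges in $L^1$ to $\gamma$, extended by zero outside $\mathcal X$. The conditional laws converge weakly at every $x\in\mathcal X$. Dominated convergence gives the claim.

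(b) Write $Z_n^0=(x_n^0,\xi_n^0)$. For given $(u,w,\xi)$, put $\theta_n=\theta_0+\epsilon_nu$ and
$$x_n=x_n^0+\epsilon_nD_{n,1}w-D_{n,1}\{b_{(1)}(\theta_n)-b_{(1)}(\theta_0)\},$$
$$\zeta_n=\epsilon_n^{-1}\{b_{(2)}(\theta_n)-b_{(2)}(\theta_0)\}+(\epsilon_nD_{n,2})^{-1}(\xi-\xi_n^0).$$
A simulation with rescaled coordinates $(u,w,\xi)$ has $Z_{n,(1)}=x_n$. It is accepted if and only if $\|w\|^2+\|\zeta_n\|^2\le1$. The change of variables from $(\theta_n,x_n)$ to $(u,w)$ has the constant Jacobian $\epsilon_n^d\prod_{j\le k_0}(v_{nj}\epsilon_n)$. Consequently $\mathbb EF(U_1,W_1,\xi_1)=\mathcal I_n(F)/\mathcal I_n(1)$, where
$$\mathcal I_n(F)=\iint\pi(\theta_n)\,g_{n,\theta_n}(x_n)\int F(u,w,\xi)\,\mathbf 1\{\|w\|^2+\|\zeta_n\|^2\le1\}\,Q_{n,\theta_n,x_n}(d\xi)\,dw\,du .$$
The integrand is taken to be zero when $\theta_n\notin\Theta$.

Fix $(u,w)$ outside the boundary of $\mathcal E$. Since $b_{(1)}$ is Lipschitz near $\theta_0$ and $\epsilon_nD_{n,1}\to0$, we have $x_n\to x$. Hence $g_{n,\theta_n}(x_n)\to\gamma(x)>0$, and $Q_{n,\theta_n,x_n}\to Q_x$ weakly. By Assumption 4, these laws have bounded moments of every order. Also $\zeta_n\to Ju$ uniformly for $\xi$ in bounded sets, so on each such set the indicator eventually equals $\mathbf 1_{\mathcal E}(u,w)$. By uniform integrability, the integrand in $(u,w)$ converges to
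$$\pi(\theta_0)\gamma(x)\,\mathbf 1_{\mathcal E}(u,w)\int F(u,w,\xi)\,Q_x(d\xi).$$

To dominate it, note that acceptance implies $\|w\|\le1$ and, by Assumption 2,
$$c\|u\|\le1+\frac{\|\xi\|+\|\xi_n^0\|}{\epsilon_nv_{n,k_0+1}} .$$
So $1+\|u\|\le C(1+\|\xi\|)$ on the acceptance region. For some $\kappa$, the product of $|F|$ and the indicator is therefore at most
$$C(1+\|\xi\|)^\kappa(1+\|u\|)^{-d-1}\mathbf 1\{\|w\|\le1\}.$$
By Assumption 4 and the boundedness of $\pi$, the integrand in $(u,w)$ is at most $C(1+\|u\|)^{-d-1}\mathbf 1\{\|w\|\le1\}$ in absolute value. This is integrable, so
$$\mathcal I_n(F)\to\pi(\theta_0)\gamma(x)\operatorname{vol}(\mathcal E)\,\mathbb E\{F(U,W,\xi)\mid X=x\}.$$
In particular, the acceptance probability is eventually positive, and $\mathbb EF(U_1,W_1,\xi_1)$ has the required limit. The same argument applies to $F^2$. The accepted draws are independent and identically distributed, so Chebyshev's inequality completes the proof. ∎

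### 7.8 Proof of Lemma 7.2

For large $n$ we have $\epsilon_n<1$ and
$$\tau_{n,1}\le1/v_{n,k_0+1}\le\epsilon_n,\qquad\tau_{n,L+1}\ge1/v_{nk}>\epsilon_n^{L+1}.$$
Hence $1\le m_n\le L$. Put $\rho=\max(\tau_{n,m_n},\epsilon_n^{m_n+1})$. For $m<m_n$ we have $\epsilon_n^{m+1}\ge\epsilon_n^{m_n}\ge\rho$. For $m>m_n$ we have $\tau_{n,m}\ge\tau_{n,m_n+1}\ge\rho$. So $\rho_n=\rho\ge1/v_{nk}$.

*Upper bound.* For each $m\le L$ with $\mathcal B_m\neq\emptyset$, fix a vector $\beta\in\mathcal B_m$ supported on $\{j_m,\dots,k\}$. It satisfies $|A_n(\beta)|\le C(\epsilon_n^{m+1}+\tau_{n,m})$. Taking $m=m_n$ bounds the distance from $0$ to $\mathcal A_n$.

*Lower bound.* Fix $m\le L$. Let $I=\{j:j>j_m\}$, or let $I$ be the set of all fast indices if $\mathcal B_m$ is empty. By the definition of $j_m$, and because $\nabla\phi(\theta_0)\neq0$, the polynomial $\mathcal T_m\phi$ is not in the span of $\{\mathcal T_mb_j:j\in I\}$. Let $c'>0$ be its distance from that span. For every $\beta\in\mathbb R^q$,
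$$c'\le\Big|\mathcal T_m\phi-\sum_{j\in I}\beta_j\mathcal T_mb_j\Big|\le|\mathcal T_mf_\beta|+C\sum_{j\notin I}|\beta_j|\le C(\epsilon_n^{-m}+\tau_{n,m}^{-1})\,|A_n(\beta)| .$$
The last step uses $|\beta_j|\le v_{nj}|A_n(\beta)|$, and $v_{nj}\le\tau_{n,m}^{-1}$ for fast $j\notin I$. Therefore
$$|A_n(\beta)|\ge C^{-1}\min(\epsilon_n^m,\tau_{n,m})\qquad\text{for all }m\le L .$$
If $\rho_n=\tau_{n,m_n}$, the minimum equals $\rho_n$ for $m=m_n$. Otherwise $\rho_n=\epsilon_n^{m_n+1}\ge1/v_{nk}$, which forces $m_n+1\le L$. The minimum then equals $\rho_n$ for $m=m_n+1$. In both cases $|A_n(\beta)|\ge\rho_n/C$. ∎

### 7.9 Proof of Lemma 7.3

Algorithm 1 depends on the data only through $Z_n^0$. By Lemma 7.1(a) and Skorokhod's representation theorem, we may assume that $Z_n^0\to(X,\xi^0)$ almost surely. By conditioning and dominated convergence, it is enough to prove convergence in probability when $Z_n^0=(x_n^0,\xi_n^0)$ is a deterministic sequence tending to $(x,\xi^0)$, with $x\in\mathcal X$.

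For $\beta\in\mathbb R^k$, define $h_n(\beta)=(p,\lambda,\mu)$ by
$$(p,\lambda)=\rho_n^{-1}A_n(\beta_{(2)}),\qquad\mu=\rho_n^{-1}\epsilon_n\beta_{(1)}.$$
The range of $h_n$ is $\mathcal A_n\times\mathbb R^{k_0}$. Since
$$S_{i,(2)}-S^0_{(2)}=b_{(2)}(\theta_i)-b_{(2)}(\theta_0)+D_{n,2}^{-1}(\xi_i-\xi_n^0),$$
we have
$$\frac{\phi(\theta_i)-\phi(\theta_0)-\beta^T(S_i-S^0)}{\rho_n}=p(U_i)+\lambda^T(\xi_n^0-\xi_i)-\mu^TW_i+r_i(\beta),\tag{8}$$
where $r_i(\beta)$ is the Taylor remainder of $f_{\beta_{(2)}}$ divided by $\rho_n$.

The Taylor remainders of $\phi$ and $b_{(2)}$ are at most $C\|\theta-\theta_0\|^{L+1}$ on all of $\Theta$. This follows from smoothness near $\theta_0$ and from boundedness elsewhere. Using $\rho_n^{-1}\le v_{nk}$ and $\rho_n^{-1}\beta_{(2)}=D_{n,2}\lambda$, we obtain
$$|r_i(\beta)|\le C\,v_{nk}\epsilon_n^{L+1}\,(1+\|\lambda\|)\,\|U_i\|^{L+1}.\tag{9}$$

Extend the norm to $\mathcal K\times\mathbb R^{k_0}$ by
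$$\|(p,\lambda,\mu)\|_x^2=\|(p,\lambda)\|_x^2+\operatorname{Var}(\mu^TW).$$
This is the variance of $p(U)-\lambda^T\xi-\mu^TW$ given $X=x$, because $\xi$ is independent of $(U,W)$ and $\mathbb E(W\mid U)=0$. By Lemma 7.1(b), the empirical covariance matrix of the nonconstant monomials of degree at most $L$ in $U_i$, together with $\xi_i$ and $W_i$, converges to its positive definite limit. The empirical mean of $\|U_i\|^{2L+2}$ is bounded in probability.

Let $\sigma_n(\beta)$ be the empirical standard deviation of (8). The preceding facts, (9) and $v_{nk}\epsilon_n^{L+1}\to0$ give
$$\sup_{\beta\in\mathbb R^k}\frac{\big|\sigma_n(\beta)-\|h_n(\beta)\|_x\big|}{1+\|h_n(\beta)\|_x}\to0\quad\text{in probability.}\tag{10}$$

Let $h_n^*$ be the point of $\mathcal A_n\times\mathbb R^{k_0}$ of smallest norm. The smallest point of an affine space is a continuous function of a base point and a basis, so $h_n^*\to(p_x,\lambda_x,0)$. The least squares coefficient $\hat\beta$ minimises $\sigma_n$. By (10),
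$$\|h_n(\hat\beta)\|_x\le\|h_n^*\|_x+o_P(1).$$
Pythagoras' theorem in the affine space then gives
$$\|h_n(\hat\beta)-h_n^*\|_x^2=\|h_n(\hat\beta)\|_x^2-\|h_n^*\|_x^2=o_P(1).$$
Substituting $\hat\beta$ in (8), and using (9) and Lemma 7.1(b) again, yields
$$\frac1{N_n}\sum_i(T_i-\tilde T_i)^2=o_P(1),\qquad\text{where }\ \tilde T_i=p_x(U_i)+\lambda_x^T(\xi^0-\xi_i).\tag{11}$$

By Lemma 7.1(b), the empirical law of the $\tilde T_i$ converges in probability to the conditional law of $T$, both weakly and in second moment. With (11), this gives the Wasserstein convergence of $\hat\Pi_n$.

The limit law has no atoms. If $\lambda_x\neq0$, then $\lambda_x^T\xi$ has a density and is independent of $U$. If $\lambda_x=0$, then $p_x$ is nonconstant because $0\notin\mathcal A$, and its level sets have Lebesgue measure zero. The convergence of $H_n$ and $H_n^-$ follows.

Finally, polynomials of degree at most $L$ in $\theta_i$ and in $U_i$ span the same space. So $R_n^2$ is the coefficient of determination for the regression of the $T_i$ on polynomials in the $U_i$. Orthogonal projections are contractions, and the limiting variance is positive. By (11), replacing $T_i$ by $\tilde T_i$ therefore changes $R_n^2$ by $o_P(1)$.

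By Lemma 7.1(b), the Gram matrix of this regression converges to an invertible matrix, and its cross moments converge as well. Since $\xi$ is independent of $U$, the limiting fitted value is $p_x(U)$ plus a constant. Hence $R_n^2$ converges in probability to $\operatorname{Var}p_x(U)/\|(p_x,\lambda_x)\|_x^2$. ∎
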